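\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\hy}{\hat{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sq}{\mathrm{sq}}
\newcommand{\clip}{\operatorname{clip}}

\title{Log-loss Regret of Every Expert Class\\ via Multiscale Smooth Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential probability assignment with binary labels and adversarial features. Wu, Heidari, Grama and Szpankowski bounded the minimax regret by $2\alpha T+\log|\CG_\alpha|$, where $\CG_\alpha$ is a sequential $\alpha$-cover of the experts. Jia, Polyanskiy and Rakhlin later gave a square-root entropy bound that is tight up to logarithmic factors in the Donsker regime. There are simple classes on which both bounds are polynomially loose. We prove a multiscale bound that implies both up to absolute constants and removes the logarithmic factors from the second. The same method determines the regret of \emph{every} class. If $\Delta_k$ is the largest scale at which the class shatters a tree of depth $k$, measured in a Hellinger distance truncated at level $k/T$, then up to absolute constants the regret lies between $\max_{k\le T}k\min\{1,\Delta_k\}$ and $1+\sum_{k\le T}\log(1+\Delta_k)$. The sum exceeds the maximum by a factor $O(\log T)$, and no estimate based on these widths can have a smaller gap. Under noncritical power laws the two sides have the same order. The upper bounds come from an explicit algorithm and the lower bound from an explicit adversary.
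\end{abstract}

\section{Introduction}

Sequential probability assignment is a game of $T$ rounds. In round $t$, Nature shows a feature $\x_t\in\CX$, the learner announces a probability $\hy_t\in[0,1]$, and Nature answers with a label $y_t\in\{0,1\}$. For $q\in[0,1]$ write $q[1]=q$ and $q[0]=1-q$. The learner pays the logarithmic loss $\ell(\hy_t,y_t)=-\log\hy_t[y_t]$. Its \emph{pointwise regret} against a nonempty class of experts $\CH\subset[0,1]^\CX$ is
\[
R(\hy^T,y^T,\CH\mid\x^T)=\sum_{t=1}^T\ell(\hy_t,y_t)-\inf_{h\in\CH}\sum_{t=1}^T\ell(h(\x_t),y_t).
\]

\noindent\textbf{Fixed Design:} If $\x^T$ is known beforehand, the minimax regret is the logarithm of the Shtarkov sum $\sum_{y^T}\sup_{h}\prod_t h(\x_t)[y_t]$ from universal coding \cite{shtarkov}.

\smallskip
\noindent\textbf{Sequential Design:} Our subject is the game with adaptively chosen features, whose value is
\[
r^a_T(\CH)=\sup_{\x_1}\inf_{\hy_1}\sup_{y_1}\cdots\sup_{\x_T}\inf_{\hy_T}\sup_{y_T}R(\hy^T,y^T,\CH\mid\x^T).
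\]
We ask which geometric quantity of $\CH$ determines its growth.

\paragraph{Regrets and Entropy.}
The main theorem of Wu, Heidari, Grama and Szpankowski \cite{wu} states that
\begin{equation}\label{eq:wu}
r^a_T(\CH)\le 2\alpha T+\log|\CG_\alpha|
\end{equation}
for every global sequential $\alpha$-cover $\CG_\alpha$ of $\CH$. They point out that classes with the same covering numbers can have polynomially different regrets, and they ask for a finer complexity measure. Liu, Attias and Roy \cite{lar} expressed $r^a_T(\CH)$ exactly as a supremum of log Shtarkov sums over feature trees $\tau$, and extended \eqref{eq:wu} to covers that depend on the tree. Jia, Polyanskiy and Rakhlin \cite{jpr} covered the square roots of the probabilities instead. With $H_\sq$ the resulting entropy, they proved
\begin{equation}\label{eq:jpr}
r^a_T(\CH)=\tilde O\Big(\sup_\tau\inf_{0<\delta<\gamma}\Big\{1+T\delta+\sqrt T\int_\delta^\gamma\sqrt{H_\sq(u,\tau)}\,du+H_\sq(\gamma,\tau)\Big\}\Big),
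\end{equation}
where the tilde hides powers of $\log T$. For entropy of order $u^{-s}$ with $s\le2$ (the Donsker regime), they obtained the rate $\tilde\Theta(T^{s/(s+2)})$. For $s>2$ their general results leave the regret between $T^{s/(s+2)}$ and $T^{1-1/s}$.

\paragraph{Main Contributions.}
Table~\ref{tab} lists the results. The proof of \eqref{eq:wu} applies the smooth truncation $q\mapsto(q+\alpha)/(1+2\alpha)$ once. We use a different truncation at each scale: a description of $k$ nats is judged by its Hellinger error after truncation at level $k/T$.

Theorem~\ref{th1} keeps the term $2\alpha T$ of \eqref{eq:wu}, but charges the $k$th nat of $\log|\CG_\alpha|$ only in proportion to this error. It implies \eqref{eq:jpr} with no logarithmic factors (Corollary~\ref{cor1}).

Theorem~\ref{th2} replaces covers by shattering and adds a lower bound. For every class and every horizon it gives
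\[
\tfrac1{66}\,\Phi_T(\CH)\le r^a_T(\CH)\le C\big(1+\Phi_T(\CH)\log(eT)\big),
\]
where $\Phi_T$ is a combinatorial parameter. No growth, range or convexity condition is imposed. This answers the question of \cite{wu} up to one logarithm, and it covers the non-Donsker regime left open in \cite{jpr}. Example~\ref{ex1} shows that the logarithm is needed in general. It disappears under noncritical power laws (Corollary~\ref{cor2} and Theorem~\ref{th3}). For instance, the experts $\frac12|\langle\w,\x\rangle|^{4/3}$ have regret $\Theta(T^{3/5})$, whereas neither \eqref{eq:wu} nor \eqref{eq:jpr} can give an order below $T^{2/3}$.

We treat binary labels only. We do not optimize the absolute constants, and the algorithm is not claimed to be computationally efficient.

\begin{table}[h]
\centering\small
\caption{Summary of results}\label{tab}
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
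\begin{tabular}{l|c|c|r}
\toprule
\textbf{Class}&\textbf{Earlier bound}&\textbf{This paper}&\textbf{Comment}\\
\midrule
General cover $\CG_\alpha$&$2\alpha T+\log|\CG_\alpha|$&$2\alpha T+O\big(1+\sum_{k\le\log|\CG_\alpha|}\min\{1,\varepsilon_k\}\big)$&Theorem~\ref{th1}\\
Arbitrary&---&between $\Phi_T/66$ and $O(1+\Phi_T\log(eT))$&Theorem~\ref{th2}\\
Fat-shattering $O(\gamma^{-s})$&$\tilde O(T^{s/(s+1)})$&$O(T^{s/(s+1)})$&Corollary~\ref{cor2}\\
Hellinger exponent $s<2$&$\tilde\Theta(T^{s/(s+2)})$&$\Theta(T^{s/(s+2)})$&Corollary~\ref{cor2}\\
$|\langle\w,\x\rangle|$, $d\ge T$&$\tilde O(T^{2/3})$&$\Theta(T^{2/3})$&Theorem~\ref{th3}\\
$\frac12|\langle\w,\x\rangle|^{4/3}$, $d\ge T$&$\tilde O(T^{2/3})$&$\Theta(T^{3/5})$&Theorem~\ref{th3}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
Chaining for log-loss goes back to \cite{oh,cbl}. Sequential covers \cite{rst} were applied to it in \cite{rs} and then in \cite{bfr}, which contains a version of \eqref{eq:wu} with larger constants. The closest works to ours are \cite{wu} and \cite{jpr}.

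Our upper bounds draw on several known ideas. The predictor is an instance of defensive forecasting \cite{vts,cv}; a different algorithmic form of chaining appears in \cite{gg}. Replacing $\log(q/p)$ by $\log((p+q)/2p)$ is standard in the theory of maximum likelihood \cite{vdg}. Truncating the links of a chain at scale-dependent levels is classical \cite{oss,tal}, and chaining with posterior distributions appears in \cite{ab}. Our soft covers are a variant of the fractional covers of \cite{alon,bdr}, which are built by updating a version space at random times. The idea of tracking the dimensions at all scales at once is from \cite{bdr}; see \cite{st} for recent finite covers of comparable size. The change we make is to let the update rate and the error weight of a round depend on the probability that the learner gave to its label. This is what controls rare labels without a logarithmic loss.

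Our lower bound repeats each node of a shattered tree for a block of rounds, as in \cite{bps}. For curved losses this method meets an obstacle: the shattering functions may overshoot the witnesses. Gapped dimensions were used in \cite{jpr,gap} to prevent overshoot. We use a potential that tolerates it, so ordinary shattering suffices.

\section{Problem Formulation and Preliminaries}

Logarithms are natural unless a base is shown, and $C$ is an absolute constant that may change between occurrences. We write $a\asymp b$ for $a=\Theta(b)$, and $\clip_r$ for the projection onto $[-r,r]$.

Let $\rho$ be a metric on $[0,1]$. A set $\CG$ of functions $\CX^*\to[0,1]$ is a \emph{global sequential cover of radius $\varepsilon$ in $\rho$} if for all $h\in\CH$ and $\x^T$ some $g\in\CG$ satisfies $\rho(h(\x_t),g(\x^t))\le\varepsilon$ for all $t\in[T]$. An \emph{$\alpha$-cover} is a cover of radius $\alpha$ in $|a-b|$. Finite covers always exist, since we may list all sequences on a grid.

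A \emph{feature tree} is a map $\tau:\{0,1\}^{<T}\to\CX$; it prescribes $\x_t=\tau(y^{t-1})$. A \emph{cover on $\tau$} consists of functions of $y^{t-1}$, and must contain an approximation of $(h(\x_t))_{t\le T}$ for each $h$ and $y^T$. The entropy $H_\sq(u,\tau)$ in \eqref{eq:jpr} is the logarithm of the least size of a cover on $\tau$ of radius $u$ in
\[
\rho_\sq(a,b)=\max_{y}\big|\sqrt{a[y]}-\sqrt{b[y]}\big|.
\]

\paragraph{Known Bounds.}
We need two earlier results. The first is used only for Corollary~\ref{cor1}.

\begin{lemma}[Liu, Attias and Roy \cite{lar}]\label{lem:lar}
For every class, $r^a_T(\CH)=\sup_\tau\log\sum_{y^T}\sup_{h\in\CH}\prod_th(\tau(y^{t-1}))[y_t]$. Equivalently, $r^a_T(\CH)$ is the supremum over $\tau$ of the minimax regret when the features follow a tree $\tau$ known to the learner.
\end{lemma}

\begin{lemma}[Wu et al.\ \cite{wu}]\label{lem:wu}
Put $\tilde f=(f+\alpha)/(1+2\alpha)$. If $f,q\in[0,1]$ and $|q-f|\le\alpha$, then $q[y]\le(1+2\alpha)\tilde f[y]$ for both labels. Consequently, the uniform Bayesian mixture over a truncated $\alpha$-cover achieves \eqref{eq:wu}.
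\end{lemma}

\paragraph{Truncated Hellinger Distances.}
For real $n>0$ and $a,b\in[0,1]$ define
\[
\sigma_n(a,b)=\big|\sqrt{1+na}-\sqrt{1+nb}\big|,\qquad\rho_n(a,b)=\sigma_n(a,b)+\sigma_n(1-a,1-b).
\]
With $\alpha=1/n$ we have $\rho_n(a,b)=\sqrt{n+2}\sum_y|\tilde a[y]^{1/2}-\tilde b[y]^{1/2}|$. Thus $\rho_n$ is a rescaled Hellinger distance between smooth truncations.

\begin{lemma}\label{lem:rho}
(i) The ratio $\sigma_n(a,b)/\sqrt n$ is nondecreasing in $n$, and hence so is $\rho_n(a,b)$.

(ii) If $\mu=\min\{\sqrt n|\sqrt a-\sqrt b|,\,n|a-b|/2\}$, then $\mu/2\le\sigma_n(a,b)\le\mu$. Also, $\sigma_n(a,b)\ge\sqrt n|\sqrt a-\sqrt b|-1$.

(iii) For every truncation parameter $\alpha>0$, $\rho_n(\tilde a,\tilde b)\le\rho_n(a,b)$.
\end{lemma}
\begin{proof}
Part (i) and the first claim of (ii) follow from $\sigma_n(a,b)=n|a-b|/(\sqrt{1+na}+\sqrt{1+nb})$, whose denominator lies between the maximum and the sum of $2$ and $\sqrt n(\sqrt a+\sqrt b)$. The second claim follows from $0\le\sqrt{1+na}-\sqrt{na}\le1$. For (iii), the derivative of $\sqrt{1+n\tilde a}$ in $a$ is $\frac n2((1+2\alpha)^2+n(1+2\alpha)(a+\alpha))^{-1/2}\le\frac n2(1+na)^{-1/2}$, and truncation commutes with $a\mapsto1-a$.
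\end{proof}

\section{Main Results}

We first record how well $\CH$ can be approximated with $k$ nats.

\begin{definition}[Covering radii]
For $k\in[T]$, let $\varepsilon_k$ be the infimum of the radii in $\rho_{T/k}$ of the global sequential covers of $\CH$ with at most $e^k$ elements.
\end{definition}

By Lemma~\ref{lem:rho}(i), $\varepsilon_k$ is nonincreasing in $k$.

\paragraph{General Results.}
The following is the multiscale form of \eqref{eq:wu}.

\begin{theorem}\label{th1}
Let $0<\alpha<1$, let $\CG_\alpha$ be a finite global sequential $\alpha$-cover of $\CH$, and put $M=\min\{T,\lfloor\log|\CG_\alpha|\rfloor\}$. Then an explicit predictor achieves
\begin{equation}\label{eq:th1}
r^a_T(\CH)\le2\alpha T+C\Big(1+\sum_{k=1}^M\min\{1,\varepsilon_k\}\Big).
\end{equation}
\end{theorem}

Bounding every summand by $1$ gives back \eqref{eq:wu} up to absolute constants. The proof runs a chaining predictor on a hierarchy of covers. For later use we allow these covers to be random and to make occasional large errors.

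\begin{definition}[Soft covering]\label{def:soft}
A \emph{random expert} is a probability space $(\Omega,\pi)$ with predictions $g_t(\omega)\in[0,1]$ that are measurable in $\omega$ and may depend on $(\x^t,\hy^{t-1},y^{t-1})$. Fix $n,\lambda\ge1$ and a play $(\x^T,\hy^T,y^T)$, and put $\theta_t=1/(1+n\hy_t[y_t])$. The random expert \emph{$(n,\lambda)$-covers} $q^T\in[0,1]^T$ \emph{at cost} $\kappa\ge0$ on this play if
\[
\int\prod_{t=1}^T\frac1{1+\theta_t\lambda^2\rho_n(q_t,g_t(\omega))^2}\,d\pi(\omega)\ \ge\ \exp\Big(-\kappa-5\sum_{t=1}^T\theta_t\Big).
\]
\end{definition}

If a finite set $\CG$ has an element within $1/\lambda$ of $q^T$ in $\rho_n$ at all rounds, then the uniform distribution on $\CG$ covers $q^T$ at cost $\log|\CG|$.

The predictor takes random experts $(\pi_j,g^j)$ and numbers $n_j\ge1$ for $j=0,\dots,J$. For a candidate forecast $p\in(0,1)$, let $\E_p$ denote expectation over $y\sim\mathrm{Bern}(p)$. For $q\in[0,1]$ set
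\[
S_q(y)=\sqrt{\frac{p[y]+q[y]}{2p[y]}},\qquad F_q=\log S_q,\qquad\Gamma_q=\E_p(S_q-1)^2.
\]
In round $t$, abbreviate $g^j=g^j_t(\omega_j)$ and define the following functions of $(p,y)$:
\begin{align*}
A_{0,t}&=\tfrac14(F_{g^0}-\E_pF_{g^0})-\tfrac1{16}\Gamma_{g^0},\\
A_{j,t}&=z_j-\E_pz_j-\E_pz_j^2,\qquad z_j=\clip_1\big(\tfrac{2^j}3(F_{g^j}-F_{g^{j-1}})\big)&&(1\le j\le J),\\
B_j&=\log\Big(1+\frac1{n_jp[y]}\Big)-\log\Big(1+\frac2{n_j}\Big)&&(0\le j\le J).
\end{align*}
Each is the log-payoff of a bet against the forecast. The first bets on the coarsest expert, the second on a link of the chain, and the third on rare labels. Algorithm~\ref{alg1} keeps their combined capital bounded.

\begin{algorithm}[h]
\caption{Multiscale truncated predictor}\label{alg1}
\textbf{Input}: Random experts $(\pi_j,g^j)$ and parameters $n_j$, for $0\le j\le J$; let $\pi=\bigotimes_j\pi_j$
\begin{algorithmic}[1]
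\State Set $U_j(\omega)=1$ and $U'_j=1$ for all $j$ and $\omega$
\For{$t=1,\dots,T$}
\State Observe $\x_t$ and form
\[
W_t(p,y)=\sum_{j=0}^J2^{-j-2}\Big(\int U_j\,e^{A_{j,t}(p,y)}\,d\pi+U'_j\,e^{B_j(p,y)}\Big)
\]
\State Predict a minimizer $\hy_t$ of $\max_yW_t(p,y)$ over $p\in[\frac1{T+1},\frac T{T+1}]$
\State Observe $y_t$; multiply $U_j$ by $e^{A_{j,t}(\hy_t,y_t)}$ and $U_j'$ by $e^{B_j(\hy_t,y_t)}$ for all $j$
\EndFor
\end{algorithmic}
\end{algorithm}

The key lemma is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Consider any play of Algorithm~\ref{alg1} and any $q^T\in[0,1]^T$. Suppose that, for each $j$, the $j$th random expert $(n_j,2^j)$-covers $q^T$ at cost $\kappa_j$ on this play. Then
\[
\sum_{t=1}^T\big(\ell(\hy_t,y_t)-\ell(q_t,y_t)\big)\le C\Big(1+2^{-J}T+\sum_{j=0}^J2^{-j}\Big(\frac T{n_j}+\kappa_j\Big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th1}]
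Let $\Sigma$ be the sum in \eqref{eq:th1} and $N_j=\#\{k\in[M]:\varepsilon_k\ge2^{-j}\}$. Then $2^{-j}N_j\le\Sigma$ for $j\ge0$, and $\sum_{j\ge0}2^{-j}N_j\le2\Sigma$. If $N_0=M$, then $\Sigma=M$. The claim then follows from Lemma~\ref{lem:wu} when $M<T$, and by always predicting $1/2$ when $M=T$.

Otherwise, let $I$ be the largest $j\le\lceil\log_2T\rceil$ with $N_j<M$. Either $2^I\ge T$ or $N_{I+1}=M$. Writing $k_j=N_j+1$, we therefore have
\begin{equation}\label{eq:budget}
2^{-I}M\le1+2\Sigma,\qquad\sum_{j=0}^I2^{-j}k_j\le2+2\Sigma.
\end{equation}
For $j\le I$ put $n_j=T/k_j$. Since $\varepsilon_{k_j}<2^{-j}$, there is a cover $\CG^j$ of radius $2^{-j}$ in $\rho_{n_j}$ with $\log|\CG^j|\le k_j$. If $M=T$, run Algorithm~\ref{alg1} with $J=I$ and uniform distributions on these covers. Lemma~\ref{lem:chain} with $q_t=h(\x_t)$, together with \eqref{eq:budget}, gives the result.

Now let $M<T$, so that $\log|\CG_\alpha|\le M+1$. Each tuple $(g,g^0,\dots,g^I)\in\CG_\alpha\times\CG^0\times\dots\times\CG^I$ defines a function $f$: let $f(\x^t)$ be the point nearest to $g(\x^t)$ in the closed interval
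\[
\{q\in[0,1]:\rho_{n_j}(q,g^j(\x^t))\le2^{-j}\text{ for all }j\le I\},
\]
and let it be $0$ if the interval is empty. There are at most $e^\kappa$ such functions, where $\kappa=M+1+\sum_{j\le I}k_j$. Run Algorithm~\ref{alg1} with $J=\lceil\log_2T\rceil$, truncating all experts with parameter $\alpha$. At a level $j\le I$ use the uniform distribution on the truncated cover $\CG^j$. At a level $j>I$ use the uniform distribution on the functions $\tilde f$, with $n_j=T$.

Given $h$ and $\x^T$, choose a tuple whose members cover $h$. The interval above contains $h(\x_t)$, so $|f(\x^t)-h(\x_t)|\le\alpha$. By Lemma~\ref{lem:wu}, the sequence $q_t=\tilde f(\x^t)$ loses at most $2\alpha T$ more than $h$. By Lemma~\ref{lem:rho}(iii), it is covered at cost $k_j$ at each level $j\le I$. It is covered at cost $\kappa$ at every other level. Finally,
\[
\sum_{j>I}2^{-j}(1+\kappa)\le2^{-I}(M+2)+\sum_{j\le I}2^{-j}k_j,
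\]
and Lemma~\ref{lem:chain} with \eqref{eq:budget} finishes the proof.
\end{proof}

\begin{corollary}\label{cor1}
The bound \eqref{eq:jpr} holds with an absolute constant in place of the polylogarithmic factor.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:lar} we may fix a known tree $\tau$. Both Algorithm~\ref{alg1} and the Bayesian mixture accept experts that depend on past labels. The proof of Theorem~\ref{th1} therefore applies unchanged to covers on $\tau$. Letting $\alpha\to0$ bounds the regret by $C(1+\sum_{k\le T}\min\{1,\varepsilon_k\})$, with radii computed on $\tau$. The terms with $k<H_\sq(\gamma,\tau)$ contribute at most $H_\sq(\gamma,\tau)$. For the others, $\rho_n\le2\sqrt n\rho_\sq$ gives
\[
\varepsilon_k\le2\sqrt{T/k}\,\Big(\delta+\int_\delta^\gamma\mathbf 1\{H_\sq(u,\tau)>k\}\,du\Big).
\]
Now sum over $k$, using $\sum_{k\le N}k^{-1/2}\le2\sqrt N$.
\end{proof}

\paragraph{Matching Bounds for Every Class.}
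We turn from covering to sequential shattering \cite{rst}. A \emph{witnessed tree} of depth $k$ assigns to each node $v\in\{0,1\}^{<k}$ a feature $\x_v$ and numbers $0\le a_v<b_v\le1$. A class \emph{shatters} the tree if for each leaf $\epsilon\in\{0,1\}^k$ it contains a function $h_\epsilon$ such that, at every node $v=\epsilon^{i-1}$ on the path,
\[
h_\epsilon(\x_v)\le a_v\ \text{ if }\epsilon_i=0,\qquad h_\epsilon(\x_v)\ge b_v\ \text{ if }\epsilon_i=1.
\]
The \emph{gap} of the tree in a metric $\rho$ is $\min_v\rho(a_v,b_v)$. Every nonempty class shatters the tree of depth $0$, whose gap is infinite.

\begin{definition}[Shattering widths]
For $k\in[T]$, let $\Delta_k$ be the supremum of the gaps in $\rho_{T/k}$ of the trees of depth $k$ shattered by $\CH$, with $\Delta_k=0$ if there is none. Put
\[
\Phi_T(\CH)=\max_{k\in[T]}k\min\{1,\Delta_k\}.
\]
\end{definition}

By Lemma~\ref{lem:rho}, the widths are nonincreasing and $\Delta_k\le2\sqrt{T/k}$.

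\begin{theorem}\label{th2}
For every nonempty $\CH\subset[0,1]^\CX$ and every $T\ge1$,
\begin{equation}\label{eq:th2}
\frac1{66}\Phi_T(\CH)\ \le\ r^a_T(\CH)\ \le\ C\Big(1+\sum_{k=1}^T\log(1+\Delta_k)\Big).
\end{equation}
The sum is at most $3\Phi_T(\CH)\log(eT)$. Both bounds are achieved by explicit strategies.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:low}. For the upper bound we need soft covers whose cost has no factor $\log T$. They are built in Appendix~\ref{app:soft}.

\begin{lemma}\label{lem:soft}
Fix $n,\lambda\ge1$. For nonempty $\CV\subset\CH$ and integers $i\ge0$, let $D_i(\CV)$ be the largest depth of a tree shattered by $\CV$ with gap at least $2^i/\lambda$ in $\rho_n$. Put $\Psi(\CV)=\sum_{i\ge0}D_i(\CV)$. If $\Psi(\CH)<\infty$, there is a random expert that, on every play and for every $h\in\CH$, $(n,\lambda)$-covers $(h(\x_t))_{t\le T}$ at cost $12\Psi(\CH)$.
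\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th2}]
Let $\Sigma$ be the sum in \eqref{eq:th2}, and for $l\in\mathbb Z$ let $N_l=\#\{k\in[T]:\Delta_k\ge2^{-l}\}$. The sum of $\min\{1,2^{-l}\}$ over all $l$ with $2^{-l}\le\Delta$ is at most $2\Delta$ if $\Delta\le1$, and at most $2+\log_2\Delta$ if $\Delta\ge1$. In both cases it is at most $3\log(1+\Delta)$. Hence
\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}2^{-j}\sum_{l\le j}N_l=2\sum_{l\in\mathbb Z}\min\{1,2^{-l}\}N_l\le6\Sigma.
\end{equation}
If $N_0=T$, then $\Sigma\ge T\log2$ and we predict $1/2$ throughout. Otherwise, let $J$ be the largest $j\le\lceil\log_2T\rceil$ with $N_j<T$. Either $2^J\ge T$ or $N_{J+1}=T$, so $2^{-J}T\le1+6\Sigma$.

For $0\le j\le J$, apply Lemma~\ref{lem:soft} with $\lambda=2^j$ and $n=n_j=T/(N_j+1)$. We claim that $D_i(\CH)\le N_{j-i}$. If not, $\CH$ shatters a tree of depth $k=N_{j-i}+1\le N_j+1\le T$ with gap at least $2^{i-j}$ in $\rho_{n_j}$. Since $T/k\ge n_j$, this gives $\Delta_k\ge2^{i-j}$. The widths are nonincreasing, so $N_{j-i}\ge k$, a contradiction.

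We may thus take $\kappa_j=12\sum_{l\le j}N_l$, and $T/n_j=N_j+1$. Lemma~\ref{lem:chain} and \eqref{eq:dyadic} bound the regret by $C(1+\Sigma)$.

It remains to compare $\Sigma$ with $\Phi_T$. At most $\Phi_T$ indices have $\Delta_k\ge1$, and each contributes at most $\log(1+2\sqrt T)$. All others have $\Delta_k\le\Phi_T/k$. Therefore $\Sigma\le\Phi_T(\log(1+2\sqrt T)+\log(eT))\le3\Phi_T\log(eT)$.
\end{proof}

\begin{example}[Both sides of \eqref{eq:th2} are attained]\label{ex1}
Let $1\le d\le T$ and $\CX=\mathbb N$. Let $\CH_1$ consist of the indicators of subsets of $[d]$, and $\CH_2$ of the indicators of all sets with at most $d$ elements. The two classes have identical widths: $\Delta_k=\rho_{T/k}(0,1)$ for $k\le d$, and $\Delta_k=0$ for $k>d$. So $\Phi_T\asymp d$, and the sum in \eqref{eq:th2} has order $d\log(eT/d)$. The class $\CH_1$ has $2^d$ elements and regret $d\log2$. The Shtarkov sum of $\CH_2$ on distinct features is $\sum_{i\le d}\binom Ti$, so its regret has order $d\log(eT/d)$. Taking $d=1$ shows that any upper and lower bounds depending only on $T$ and the widths must sometimes differ by a factor $\Omega(\log T)$.
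\end{example}

\paragraph{Large Growth.}
For nonparametric classes the two sides of \eqref{eq:th2} often agree. Suppose that $\Delta_k\le A(k_0/k)^\zeta$ for all $k$, with $k_0\ge1$ and fixed $A>0$ and $\zeta>1$. Then
\begin{equation}\label{eq:power}
\sum_k\log(1+\Delta_k)\le k_0\int_0^\infty\log(1+Au^{-\zeta})\,du=O(k_0).
\end{equation}

\begin{corollary}\label{cor2}
Let $\mathrm{fat}(\gamma)$ and $\mathrm{fat}_\sq(\gamma)$ be the largest depths shattered by $\CH$ with gap at least $\gamma$ in $|a-b|$ and in $\rho_\sq$, respectively.

(i) If $\mathrm{fat}(\gamma)=O(\gamma^{-s})$ with $s>0$, then $r^a_T(\CH)=O(T^{s/(s+1)})$.

(ii) If $\mathrm{fat}_\sq(\gamma)=\Theta(\gamma^{-s})$ as $\gamma\to0$, with $0<s<2$, then $r^a_T(\CH)=\Theta(T^{s/(s+2)})$.
\end{corollary}
\begin{proof}
In (i), Lemma~\ref{lem:rho}(ii) gives $\Delta_k=O((T/k)k^{-1/s})$, so \eqref{eq:power} applies with $k_0=T^{s/(s+1)}$ and $\zeta=1+1/s$. In (ii) it gives $c(k_0/k)^\zeta-1\le\Delta_k\le A(k_0/k)^\zeta$ for some $c,A>0$, where $k_0=T^{s/(s+2)}$ and $\zeta=1/2+1/s>1$. The upper bound follows from \eqref{eq:power}. For the lower bound, take $k$ to be a small constant multiple of $k_0$.
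\end{proof}

The next result is proved in Appendix~\ref{app:lin}. It removes the logarithmic factors from Example~2 of \cite{wu}, and it separates Theorem~\ref{th2} polynomially from the earlier bounds.

\begin{theorem}\label{th3}
Let $\w$ and $\x$ range over the Euclidean unit ball of $\mathbb R^d$, where $d\ge T$. The experts $|\langle\w,\x\rangle|$ have minimax regret $\Theta(T^{2/3})$. For fixed $1\le\beta<2$, the experts $\frac12|\langle\w,\x\rangle|^\beta$ have minimax regret $\Theta(T^{2/(2+\beta)})$. For $\beta=4/3$ this is $\Theta(T^{3/5})$, while the expressions on the right of \eqref{eq:wu} and \eqref{eq:jpr} are $\Omega(T^{2/3})$.
\end{theorem}

Even when taken together, the ordinary and Hellinger dimensions do not determine the exponent of the regret.

\begin{example}\label{ex2}
Given pairs $a_i<b_i$, consider all $h:\mathbb N\to[0,1]$ with $h(i)\in\{a_i,b_i\}$. No feature can repeat along a path of a shattered tree. Hence $\Delta_k$ is the $k$th largest of the numbers $\rho_{T/k}(a_i,b_i)$. Define two such classes by
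\[
\mathcal B:\ a_i=\tfrac14i^{-1/3},\ b_i=a_i+\tfrac14i^{-1/2};\qquad
\mathcal B':\ (a_i,b_i)=\begin{cases}(\frac12,\frac12+\frac14i^{-1/2}),&i\text{ even},\\[2pt](0,\frac14i^{-2/3}),&i\text{ odd}.\end{cases}
\]
Both have $\mathrm{fat}(\gamma)\asymp\gamma^{-2}$ and $\mathrm{fat}_\sq(\gamma)\asymp\gamma^{-3}$.

For $\mathcal B$, Lemma~\ref{lem:rho}(ii) gives $\Delta_k\asymp\min\{T^{1/2}k^{-5/6},Tk^{-3/2}\}$. Both sides of \eqref{eq:th2} are governed by $k\asymp T^{3/4}$, and $r^a_T(\mathcal B)=\Theta(T^{5/8})$. For $\mathcal B'$ we have $\Delta_k=O(\sqrt T/k+Tk^{-5/3})$, and $\Delta_k=\Omega(1)$ for $k\le T^{3/5}$. By \eqref{eq:th2} and \eqref{eq:power}, $r^a_T(\mathcal B')=\Theta(T^{3/5})$.
\end{example}

\section{Conclusion}

Tying the truncation level to the description length turns the single-scale bound of \cite{wu} into a two-sided estimate for all classes of binary experts. The estimate is within one logarithm and an additive constant in general, and within a constant factor under noncritical power laws. By Example~\ref{ex1}, a constant-factor characterization of all classes must use more than the shattering widths. Finding one, and treating larger alphabets, are natural next problems.

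\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We show that no bet gains much, and then that the regret in each round is controlled by the bets.

\begin{lemma}\label{lem:cap}
On every play of Algorithm~\ref{alg1} and for every $j$,
\[
\log\int e^{\sum_tA_{j,t}(\hy_t,y_t)}\,d\pi\le j+3,\qquad
\Lambda_j:=\sum_{t=1}^T\log\Big(1+\frac1{n_j\hy_t[y_t]}\Big)\le\frac{2T}{n_j}+j+3.
\]
\end{lemma}
\begin{proof}
Directly, $\E_pe^{B_j}=1$. For $j\ge1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\E_pe^{A_{j,t}}\le1$. For $j=0$, write $S=S_{g^0}$ and $F=\log S$. Since $S\ge1/\sqrt2$, we have $e^{|F|}-1\le\sqrt2|S-1|$. Comparing power series,
\[
e^{F/4}-1-\tfrac F4\le\tfrac1{16}\big(e^{|F|}-1-|F|\big)\le\tfrac1{32}\big(e^{|F|}-1\big)^2\le\tfrac1{16}(S-1)^2.
\]
Thus $\E_pe^{F/4}\le\exp(\frac14\E_pF+\frac1{16}\Gamma_{g^0})$, that is, $\E_pe^{A_{0,t}}\le1$.

Let $w_t=W_t(\hy_t,y_t)$ and $w_0=\sum_j2^{-j-1}\le1$. We have shown that $\E_pW_t(p,\cdot)\le w_{t-1}$ for every $p$. On $[\frac1{T+1},\frac T{T+1}]$ the integrands are bounded and continuous in $p$, so $W_t(\cdot,y)$ is continuous.

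If $W_t(p,0)=W_t(p,1)$ for some $p$ in this interval, both values are at most $w_{t-1}$. Otherwise one label $y$ gives the larger value throughout. At the endpoint with $p[y]=T/(T+1)$ we then have $W_t(p,y)\le(1+1/T)w_{t-1}$. In either case $w_t\le(1+1/T)w_{t-1}$, and so $w_T\le e$. The final values of $\int U_j\,d\pi$ and $U'_j$ are therefore at most $2^{j+2}e\le e^{j+3}$. Both claims follow, using $\log(1+2/n_j)\le2/n_j$.
\end{proof}

\begin{lemma}\label{lem:round}
Fix a round $t$, a forecast $p\in(0,1)$, a label $y_t$, a point $\omega$, and $q\in[0,1]$. Put
\[
u_j=\frac{1+4^j\rho_{n_j}(q,g^j)^2}{n_j},\qquad L_j=\log\Big(1+\frac{u_j}{p[y_t]}\Big),\qquad A_j=A_{j,t}(p,y_t).
\]
Then
\[
\log\frac{q[y_t]}{p[y_t]}\le16A_0+12\sum_{j=1}^J2^{-j}A_j+216\sum_{j=0}^J2^{-j}L_j+8\cdot2^{-J}.
\]
\end{lemma}
\begin{proof}
For a function $\phi$ of the label, write $\overline\phi=\phi(y_t)-\E_p\phi$. Define
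\[
\eta_j=\sqrt2\,|S_q-S_{g^j}|,\qquad c_j=\clip_{2^{-j}}(F_q-F_{g^j}),\qquad v_j=4^jc_j^2\in[0,1].
\]
Note that $\eta_j(y)=\sigma_{1/p[y]}(q[y],g^j[y])$. Since $S_q,S_{g^j}\ge1/\sqrt2$,
\begin{equation}\label{eq:lip}
|F_q-F_{g^j}|\le\log(1+\eta_j)\le\eta_j.
\end{equation}

\textbf{Step 1: the errors.}
We claim that $v_j(y)\le u_j/p[y]$ for both labels. If $n_jp[y]\le1$, the right side is at least $1$. Otherwise $1/p[y]<n_j$, and Lemma~\ref{lem:rho}(i) gives $p[y]\eta_j(y)^2\le\rho_{n_j}(q,g^j)^2/n_j$. The claim then follows from \eqref{eq:lip}. Using $\min\{1,u\}\le\frac32\log(1+u)$ and $p[y_t]\le1$, we obtain
\begin{equation}\label{eq:v}
v_j(y_t)\le\tfrac32L_j,\qquad\E_pv_j\le\min\{1,2u_j\}\le3L_j.
\end{equation}
At level $0$, the two claims of Lemma~\ref{lem:rho}(ii) give
\[
p[y]\eta_0(y)^2\le\big(\sqrt{q[y]}-\sqrt{g^0[y]}\big)^2\le\min\Big\{1,\frac{(1+\rho_{n_0}(q,g^0))^2}{n_0}\Big\}\le\min\{1,2u_0\}.
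\]
Hence
\begin{equation}\label{eq:eta}
\log\big(1+\tfrac12\eta_0(y_t)^2\big)\le L_0,\qquad\E_p\eta_0^2\le6L_0.
\end{equation}

\textbf{Step 2: the coarsest level.}
Since $\E_pS_q^2=1$, we have $\E_pF_q\le\E_pS_q-1=-\Gamma_q/2$. Also $\Gamma_{g^0}\le2\Gamma_q+\E_p\eta_0^2$. By \eqref{eq:eta},
\[
\E_pF_q\le-\tfrac14\Gamma_{g^0}+\tfrac32L_0.
\]
Let $b=F_q-F_{g^0}-c_0$. From \eqref{eq:lip} and $(1+\eta)^2\le3(1+\eta^2/2)$ we get
\[
|b|\le\big(\log(1+\eta_0)-1\big)_+\le\tfrac12\log\big(1+\tfrac12\eta_0^2\big).
\]
So $\overline b\le\frac12L_0+\frac14\E_p\eta_0^2\le2L_0$. Consequently,
\begin{equation}\label{eq:top}
F_q(y_t)=\E_pF_q+\overline{F_{g^0}}+\overline b+\overline{c_0}\le4A_0+\tfrac72L_0+\overline{c_0}.
\end{equation}

\textbf{Step 3: the links.}
For $j\ge1$ and each label,
\begin{equation}\label{eq:link}
z_j^2\le v_{j-1}+v_j,\qquad|c_{j-1}-c_j-3\cdot2^{-j}z_j|\le6\cdot2^{-j}(v_{j-1}+v_j).
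\end{equation}
If $v_{j-1}=1$ or $v_j=1$, this follows from the clipping ranges. Otherwise no clipping occurs in $c_{j-1}$ or $c_j$, and hence none occurs in $z_j$. Then $c_{j-1}-c_j=3\cdot2^{-j}z_j$ and $|z_j|\le(2\sqrt{v_{j-1}}+\sqrt{v_j})/3$, so \eqref{eq:link} holds again.

Since $\overline{z_j}=A_j+\E_pz_j^2$, inequalities \eqref{eq:v} and \eqref{eq:link} yield
\[
\overline{c_{j-1}}-\overline{c_j}\le2^{-j}\big(3A_j+(9+27)(L_{j-1}+L_j)\big).
\]
Sum over $j$, use $\overline{c_J}\le2\cdot2^{-J}$, and substitute in \eqref{eq:top}. This gives
\[
F_q(y_t)\le4A_0+3\sum_{j=1}^J2^{-j}A_j+54\sum_{j=0}^J2^{-j}L_j+2\cdot2^{-J}.
\]
Finally, $\log(q[y_t]/p[y_t])\le4F_q(y_t)$ by the AM--GM inequality.
\end{proof}

We can now prove Lemma~\ref{lem:chain}. Fix the play and $q^T$. Put $\theta_{j,t}=1/(1+n_j\hy_t[y_t])$ and
\[
Y_j(\omega_j)=\sum_t\log\big(1+\theta_{j,t}4^j\rho_{n_j}(q_t,g^j_t(\omega_j))^2\big),\qquad K_j=-\log\int e^{-Y_j}\,d\pi_j.
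\]
Apply Lemma~\ref{lem:round} in each round with $p=\hy_t$ and $q=q_t$. The identity $1+\frac{1+m^2}x=(1+\frac1x)(1+\frac{m^2}{1+x})$ shows that the terms $L_j$ sum over the rounds to $\Lambda_j+Y_j$. Moreover, $\sum_t\theta_{j,t}\le-\sum_t\log(1-\theta_{j,t})=\Lambda_j$. The covering hypothesis therefore gives $K_j\le\kappa_j+5\Lambda_j$.

Let $\nu_j$ be the probability measure with density $e^{K_j-Y_j}\le e^{K_j}$ with respect to $\pi_j$, and let $\nu=\bigotimes_j\nu_j$. The function $A_{j,t}$ depends only on the coordinates $\omega_{j-1}$ and $\omega_j$ (only on $\omega_0$ if $j=0$). Jensen's inequality and Lemma~\ref{lem:cap} give, with $K_{-1}=0$,
\[
\int Y_j\,d\nu\le\log\int e^{Y_j}\,d\nu_j=K_j,\qquad
\int\sum_tA_{j,t}\,d\nu\le\log\int e^{\sum_tA_{j,t}}\,d\nu\le K_{j-1}+K_j+j+3.
\]
The regret against $q^T$ does not depend on $\omega$. Summing Lemma~\ref{lem:round} over $t$ and integrating against $\nu$ thus bounds it by
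\[
C\Big(2^{-J}T+\sum_{j=0}^J2^{-j}(K_j+\Lambda_j+j+3)\Big).
\]
Substituting $K_j\le\kappa_j+5\Lambda_j$ and $\Lambda_j\le2T/n_j+j+3$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:soft}}\label{app:soft}

The function $\psi(q)=\lambda(\sqrt{1+nq}-\sqrt{1+n(1-q)})$ is continuous and strictly increasing, and $|\psi(a)-\psi(b)|=\lambda\rho_n(a,b)$. For $\CV\subset\CH$, $\x\in\CX$ and $z\in\mathbb Z$, let
\[
\CV_{\x,z}=\{h\in\CV:\lfloor\psi(h(\x))\rfloor=z\}.
\]
Call $z$ \emph{feasible} if this set is nonempty. Only finitely many integers are feasible.

\begin{lemma}\label{lem:drop}
Let $\hat z$ maximize $\Psi(\CV_{\x,z})$ over feasible $z$. If $z$ is feasible and $s=|z-\hat z|\ge2$, then $\Psi(\CV_{\x,z})\le\Psi(\CV)-\frac12\log_2s$.
\end{lemma}
\begin{proof}
Let $z_-<z_+$ be $z$ and $\hat z$ in increasing order. Both $z_-+1$ and $z_+$ lie in the range of $\psi$. Their preimages $a<b$ satisfy $\lambda\rho_n(a,b)=s-1$. At $\x$, functions in $\CV_{\x,z_-}$ are at most $a$, and functions in $\CV_{\x,z_+}$ are at least $b$.

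If $2^i\le s-1$, one of these two classes has $D_i$ smaller than $D_i(\CV)$. Otherwise we could join their trees under the root $(\x,a,b)$ and exceed $D_i(\CV)$. There are $\lceil\log_2s\rceil$ such indices $i\ge0$, and no $D_i$ increases on passing to a subclass. Thus
\[
2\Psi(\CV_{\x,z})\le\Psi(\CV_{\x,z})+\Psi(\CV_{\x,\hat z})\le2\Psi(\CV)-\log_2s.\qedhere
\]
\end{proof}

The random expert is Algorithm~\ref{alg2}, a randomized relative of Littlestone's standard optimal algorithm \cite{lit}. The point $\omega\in[0,1]^T$ supplies one uniform random number per round.

\begin{algorithm}[h]
\caption{Random version-space expert}\label{alg2}
\textbf{Input}: Class $\CH$ and parameters $n,\lambda$
\begin{algorithmic}[1]
\State Set $\CV=\CH$
\For{$t=1,\dots,T$}
\State Observe $\x_t$ and let $\hat z$ be the smallest feasible maximizer of $\Psi(\CV_{\x_t,z})$
\State Output the smallest $g_t\in[0,1]$ with $\lfloor\psi(g_t)\rfloor=\hat z$
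\State Observe $\hy_t$ and $y_t$, and set $\theta_t=1/(1+n\hy_t[y_t])$
\State Select at most one feasible $z$ with $|z-\hat z|\ge2$, each with probability $\theta_t/(4|z-\hat z|^2)$
\State If some $z$ was selected, replace $\CV$ by $\CV_{\x_t,z}$
\EndFor
\end{algorithmic}
\end{algorithm}

The selection probabilities sum to at most $\frac{\theta_t}2\sum_{s\ge2}s^{-2}\le\theta_t/2$. Since $\theta_t\le1$, nothing is selected with probability at least $1-\theta_t/2\ge e^{-\theta_t}$.

Fix a play and $h\in\CH$, so that only $\omega$ is random. Let $\CV_t$ be the state after round $t$, let $m_t=\lambda\rho_n(h(\x_t),g_t)$, and put
\[
X_t=\mathbf 1\{h\in\CV_t\}\,2^{-16\Psi(\CV_t)}\prod_{r\le t}\frac1{1+\theta_rm_r^2}.
\]
We claim that $\E[X_t\mid\omega^{t-1}]\ge e^{-5\theta_t}X_{t-1}$. We may assume $h\in\CV_{t-1}$. Then $z=\lfloor\psi(h(\x_t))\rfloor$ is feasible, and $m_t\le s+1$ for $s=|z-\hat z|$.

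\textbf{Case 1}: $s\le1$. The event that nothing is selected contributes at least
\[
X_{t-1}\,\frac{e^{-\theta_t}}{1+4\theta_t}\ge e^{-5\theta_t}X_{t-1}.
\]

\textbf{Case 2}: $s\ge2$. Selecting $z$ keeps $h$ in the state. By Lemma~\ref{lem:drop}, it multiplies $2^{-16\Psi}$ by at least $s^8$. Adding the event that nothing is selected, we get
\[
\E[X_t\mid\omega^{t-1}]\ge X_{t-1}\,\frac{e^{-\theta_t}+\theta_ts^6/4}{1+\theta_t(s+1)^2}\ge e^{-\theta_t}X_{t-1},
\]
because $s^6/4\ge(s+1)^2$ for $s\ge2$.

The integral in Definition~\ref{def:soft} is at least $\E X_T$, which is at least $2^{-16\Psi(\CH)}e^{-5\sum_t\theta_t}$. Since $16\log2<12$, the lemma follows. \qed

\section{Proof of the Lower Bound in Theorem~\ref{th2}}\label{app:low}

We begin with the estimate for a single round. Write $\|Z\|_\lambda=(\E Z^\lambda)^{1/\lambda}$.

\begin{lemma}\label{lem:moment}
Let $n\ge1$, $0<\delta\le1$ and $\lambda=8/\delta$. Let $0\le a<b\le1$ satisfy $\rho_n(a,b)\ge\delta$. If a random variable $Z\in[0,1]$ has $\Pr(Z\le a)\ge\frac14$ and $\Pr(Z\ge b)\ge\frac14$, then
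\[
\log\big(\|Z\|_\lambda+\|1-Z\|_\lambda\big)\ge\frac\delta{33n}.
\]
\end{lemma}
\begin{proof}
Replacing $(Z,a,b)$ by $(1-Z,1-b,1-a)$ if necessary, assume $\sigma_n(a,b)\ge\delta/2$. Lemma~\ref{lem:rho}(ii) then gives $b-a\ge\delta/n$ and $(b-a)^2/b\ge\delta^2/(4n)$.

Let $m=\|Z\|_\lambda>0$ and $D=\max\{b-m,m-a\}$. Then $|Z-m|\ge D$ with probability at least $1/4$, and $D\ge(b-a)/2$. We also have $D^2/m\ge(b-a)^2/(4b)$. This is immediate for $m\le b$, and for $m>b$ it holds because $(m-a)^2/m$ increases with $m$. Hence
\[
\min\{D,\lambda D^2/m\}\ge\delta/(2n).
\]

For $s\ge-\lambda$ put $\varphi(s)=(1+s/\lambda)^\lambda-1-s$. When $|s|\le1$, Bernoulli's inequality gives $(1+s/\lambda)^{\lambda/2}\ge1+s/2$, so $\varphi(s)\ge s^2/4$. Since $\varphi$ is convex and $\varphi(0)=0$, we get $\varphi(s)\ge\frac14\min\{s^2,|s|\}$ on its whole domain. Using $\E(Z/m)^\lambda=1$,
\[
m-\E Z=\frac m\lambda\,\E\,\varphi\Big(\frac{\lambda(Z-m)}m\Big)\ge\frac1{16}\min\Big\{\frac{\lambda D^2}m,D\Big\}\ge\frac\delta{32n}.
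\]
The result follows from $\|1-Z\|_\lambda\ge1-\E Z$ and $\log(1+x)\ge x/(1+x)$.
\end{proof}

Fix $k\in[T]$ and $0<\delta<\min\{1,\Delta_k\}$. Put $n=T/k$ and $\lambda=8/\delta$. Take a shattered tree of depth $k$ with gap at least $\delta$ in $\rho_n$, with leaf functions $h_\epsilon$. Nature walks down this tree from the root.

Let $R(\epsilon)$ be the learner's regret so far against $h_\epsilon$. When Nature is at a node $v$ of depth $|v|$, define
\[
P=\frac1\lambda\log\Big(2^{|v|-k}\sum_{\epsilon\text{ below }v}e^{\lambda R(\epsilon)}\Big).
\]
Let $\mu$ be the distribution on the leaves below $v$ that is proportional to $e^{\lambda R(\epsilon)}$. Initially $P=0$. Nature has two kinds of moves.

\emph{Playing a round.} This move is used only when both children of $v$ have $\mu$-mass at least $1/4$. Nature shows $\x_v$. Let $Z=h_\epsilon(\x_v)$ with $\epsilon\sim\mu$. The label $y$ changes $P$ by $\log(\|Z[y]\|_\lambda/\hy_t[y])$, and Nature picks the label that maximizes this. Since $\hy_t[0]+\hy_t[1]=1$, the change is at least $\log(\|Z\|_\lambda+\|1-Z\|_\lambda)$. By Lemma~\ref{lem:moment} it is at least $\delta/(33n)$. (Both norms are positive, so a forecast in $\{0,1\}$ would let Nature force infinite regret. We may exclude such forecasts.)

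\emph{Descending.} Nature moves to a child of largest mass $w\ge1/2$. This uses no round and changes $P$ by $\lambda^{-1}\log(2w)\ge0$.

At each node, Nature plays until it has used $\lfloor n\rfloor$ rounds there or one child has mass above $3/4$. Then it descends. In the first case $P$ has grown by at least $\lfloor n\rfloor\delta/(33n)\ge\delta/66$. In the second case the descent alone adds at least $\frac\delta8\log\frac32\ge\delta/66$.

Nature therefore reaches a leaf $\epsilon$ after at most $k\lfloor n\rfloor\le T$ rounds, with $R(\epsilon)=P\ge k\delta/66$. In each remaining round it shows any feature and picks a label with $h_\epsilon(\x_t)[y]\ge\hy_t[y]$ and $h_\epsilon(\x_t)[y]>0$. Such a label exists, and it does not decrease $R(\epsilon)$. Hence $r^a_T(\CH)\ge k\delta/66$. Let $\delta$ increase to $\min\{1,\Delta_k\}$ and maximize over $k$. \qed

\section{Proof of Theorem~\ref{th3}}\label{app:lin}

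We need a shattering bound with no logarithmic factor. It follows from the usual perceptron argument.

\begin{lemma}\label{lem:perc}
If the experts $|\langle\w,\x\rangle|$ shatter a tree of depth $k$ with $b_v-a_v\ge\gamma$ at every node, then $k\le66/\gamma^2$.
\end{lemma}
\begin{proof}
Follow the path to a leaf whose expert has parameter $\w$. Maintain a vector $\mathbf u$, initially $0$. At a node with $|\langle\w-\mathbf u,\x_v\rangle|>\gamma/3$, add $\pm\frac\gamma3\x_v$ to $\mathbf u$, using the sign of this inner product. Each update lowers $\|\w-\mathbf u\|_2^2$ by at least $\gamma^2/9$, so there are at most $N=9/\gamma^2$ updates.

At a node with no update, the direction of the path is found by comparing $|\langle\mathbf u,\x_v\rangle|$ with $(a_v+b_v)/2$. The leaf is thus determined by the depths of the updates, together with the sign and the direction at each of them. Hence
\[
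2^k\le\sum_{i\le N}\binom ki4^i\le8^N\sum_{i=0}^k\binom ki2^{-i}=8^N(3/2)^k,
\]
which gives $k\le N\log8/\log(4/3)\le66/\gamma^2$.
\end{proof}

\textbf{Upper bounds.}
For $1\le\beta\le2$, the function $s\mapsto\sqrt{1+s^\beta/2}$ is $1$-Lipschitz on $[0,\infty)$. Let $a=u^\beta/2$ and $b=v^\beta/2$ with $u,v\in[0,1]$, and let $n\ge1$. Then $\sigma_n(a,b)\le n^{1/\beta}|u-v|$. Since $a,b\le1/2$, also $\sigma_n(1-a,1-b)\le\sqrt n|a-b|\le n^{1/\beta}|u-v|$. Lemma~\ref{lem:perc} now gives
\[
\Delta_k\le2(T/k)^{1/\beta}\sqrt{66/k}=2\sqrt{66}\,(k_0/k)^{1/\beta+1/2},\qquad k_0=T^{2/(2+\beta)}.
\]
For the experts $|\langle\w,\x\rangle|$, the same bound holds with $\beta=1$, because $\rho_n(a,b)\le n|a-b|$. The exponent exceeds $1$ when $\beta<2$. By Theorem~\ref{th2} and \eqref{eq:power}, the regret is $O(k_0)$.

\textbf{Lower bounds.}
Use the basis vectors $\mathbf e_1,\dots,\mathbf e_k$ as features, with parameters $\w=k^{-1/2}\sum_i\epsilon_i\mathbf e_i$ for $\epsilon\in\{0,1\}^k$. These shatter a tree with $a_v=0$ and $b_v=\frac12k^{-\beta/2}$. For $k=\lfloor k_0\rfloor$ we have $(T/k)b_v\ge1/2$, so $\Delta_k\ge\sqrt{3/2}-1$. Theorem~\ref{th2} gives regret $\Omega(k_0)$. The same tree with $\beta=1$ is shattered by the experts $|\langle\w,\x\rangle|$, for which the lower bound is already in \cite{wu}.

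\textbf{The earlier bounds at $\beta=4/3$.}
Suppose a class realizes all $2^k$ choices between two values at $k\le T$ fixed features. Then any cover whose radius is below half the distance between these values has at least $2^k$ elements.

For \eqref{eq:wu}, take $T\ge2$, $k=\lfloor T^{2/3}\rfloor$, $\x_i=(\mathbf e_i+\mathbf e_{k+1})/\sqrt2$ and $\w=(\mathbf e_{k+1}+k^{-1/2}\sum_{i\le k}\epsilon_i\mathbf e_i)/\sqrt2$. The inner products are $\frac12+\frac{\epsilon_i}{2\sqrt k}$, so the two values differ by $\Omega(T^{-1/3})$. Thus either $\alpha T=\Omega(T^{2/3})$ or $\log|\CG_\alpha|\ge k\log2$.

For \eqref{eq:jpr}, use the features $\mathbf e_1,\dots,\mathbf e_T$ and the parameters from the lower bound with $k=T$. The two values are $\Omega(T^{-1/3})$ apart in $\rho_\sq$. On this tree, $H_\sq(u,\tau)\ge T\log2$ for all $u\le u_0$, where $u_0\asymp T^{-1/3}$. If $\gamma\le u_0$, the last term of \eqref{eq:jpr} is $\Omega(T)$. If $\delta\ge u_0/2$, then $T\delta=\Omega(T^{2/3})$. In the remaining case the integral includes $[u_0/2,u_0]$, and that term is $\Omega(T^{2/3})$. \qed

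\end{document}
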